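# ON THE WORST-CASE ERROR IN PERTURBED SYSTEMS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=\{x\mid Gx\le g,\ Dx=d\}$ be nonempty. Consider the solvable perturbations of size at most $\varepsilon$ that preserve the rank of the explicit and implicit equalities, and let $\Delta(s,\varepsilon)$ be the worst distance from $s\in S$ to their solution sets. Daniel proved that $\Delta\le ct$ when $t=\varepsilon(1+\|s\|)$ is at most some $\varepsilon_0$. We show, for small $\varepsilon$ and all $s\in S$, that $\Delta=(\|s\|-\theta/\varepsilon)^++O(\min\{t,\theta\})$, where $\theta$ is a relative distance to infeasibility. For $\|s\|\le\theta/\varepsilon-c_1$, with $c_1$ a constant, we determine $\Delta$ to within $O(\varepsilon t)$: the worst perturbation acts as a change of right-hand side together with one extra inequality. This gives the best $c$ as $\varepsilon_0\to0$ and, for unbounded $S$ and small $\varepsilon$, the best $\varepsilon_0$. No constraint qualification is assumed.

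## 1. Preliminaries

Let $S=\{x\in\mathbb R^n\mid Gx\le g,\ Dx=d\}$ be nonempty. Split $Gx\le g$ into the rows $Bx\le b$ that hold with equality throughout $S$ and the remaining rows $Ax\le a$. Any of $A,B,D$ may be vacuous. Put

$$N=\begin{pmatrix}B\\ D\end{pmatrix},\quad f=\begin{pmatrix}b\\ d\end{pmatrix},\quad M=\begin{pmatrix}A\\ N\end{pmatrix},\quad m=\begin{pmatrix}a\\ f\end{pmatrix}.$$

A *perturbation* $(E,e)$ replaces $M,m$ by $M+E,\ m+e$. Primes mark the new blocks and the new solution set. The *size* of the perturbation is $\varepsilon'=\max\{\|E\|,\|e\|\}$. The norms on unknowns and on right-hand sides are arbitrary, and $\|E\|$ is the induced norm.

We call the perturbation *admissible* if $\operatorname{rank}N'=\operatorname{rank}N$ and the subsystem $B'x\le b'$, $D'x=d'$ is solvable. We shall see that for small $\varepsilon'$ this forces $S'\ne\emptyset$. Our starting point is Theorem 4.2 of [Daniel (1973)].

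**DANIEL'S THEOREM.** *There are $c,\varepsilon_0>0$ such that $\operatorname{dist}(s,S')\le c\varepsilon'(1+\|s\|)$ whenever $\operatorname{rank}N'=\operatorname{rank}N$, $S'\neq\emptyset$, $s\in S$, and $\varepsilon'(1+\|s\|)\le\varepsilon_0$.*

Daniel uses the $\ell_\infty$-norm and counts only decreases of $a$ in $\varepsilon'$. Our upper bounds cover that convention, since replacing $a'$ by $\min\{a,a'\}$ preserves admissibility and can only shrink $S'$.

The theorem identifies neither the best $c$ nor the best $\varepsilon_0$, and it says nothing about distant points of $S$. We answer these questions by determining the worst-case error

$$\Delta(s,\varepsilon)=\sup\{\operatorname{dist}(s,S')\mid (E,e)\text{ admissible},\ \varepsilon'\le\varepsilon\}$$

for small $\varepsilon$, with remainders that are uniform in $s\in S$. Theorem 4.3 removes the restriction on $s$ and gives matching lower bounds. Corollary 4.4 gives the best $\varepsilon_0$ for unbounded $S$, and Theorem 4.6 gives the best $c$.

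The rank condition goes back to [Dantzig, et al. (1967)], where convergence is proved without a rate. Much of the later theory concerns *regular* systems, for which $B$ is vacuous and $D$ has independent rows. These are the systems that are stable under all small perturbations [Robinson (1975)], and for them there are estimates in terms of the distance to ill-posedness [Renegar (1994)]. The work closest to ours is [Cánovas, et al. (2020)], which gives the best constant at a fixed $s$ without restrictions of rank or solvability; see also [Cánovas, et al. (2005)]. When all the data may vary, that constant is infinite for every system that is not regular.

Error bounds uniform in the matrix are obtained in [Luo and Tseng (1994)] and [Mehlitz and Minchenko (2022)] under conditions on subsystems. Example (3.2) below shows that such bounds can fail on the admissible class. Rank-preserving perturbations of equations alone are treated in [Zeng (2019)]. Exact constants for the opposite distance, from points of $S'$ to $S$, are found in [Camacho, et al. (2025)]. We know of no earlier determination of either of Daniel's constants in the presence of implicit equalities.

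Besides the Kuhn–Tucker conditions for a convex function under linear constraints, our main tool is the result of [Hoffman (1952)].

**HOFFMAN'S THEOREM.** *For any matrices $C_1,C_2$ there is a constant $c$ such that, whenever $X=\{x\mid C_1x\le v_1,\ C_2x=v_2\}$ is nonempty,*

$$\operatorname{dist}(x,X)\le c\{|(C_1x-v_1)^+|+|C_2x-v_2|\}\quad\text{for all }x.$$

Here $^+$ denotes the positive part and $|\cdot|$ the Euclidean or spectral norm. We write $N^\#$ for the Moore–Penrose inverse. Subscripts such as $z_A$, $z_N$, $E_N$ select blocks of rows. From now on $c$ is a generic constant. Unless stated otherwise, constants and the thresholds implied by the word "small" depend only on the unperturbed system and the norms, and never on $s$.

## 2. On the structure of the unperturbed system

Fix $\hat x\in S$ with $A\hat x<a$. Let $L$ be the null space of $N$, let $R$ be its range, and let $\Pi$ be the orthogonal projector onto $R$. Note that $s-\hat x\in L$ for all $s\in S$. Put

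$$K=\{k\mid k_B\ge0,\ k_D=0\},\qquad K^*=\{q\mid q_B\ge0\},$$

so that $Bx\le b$, $Dx=d$ reads $f-Nx\in K$. If $Nx\in K$, then $\hat x-\mu x\in S$ for some $\mu>0$, whence $Nx=0$. Thus

$$R\cap K=\{0\}.\tag{2.1}$$

Let $V$ be the space of right-hand sides $z$ with $z_N\in R$. For $z\in V$ put

$$T(z)=\{x\mid Ax\le a+z_A,\ Nx=f+z_N\}.$$

By (2.1), this is the solution set of the original system with $m$ replaced by $m+z$. Define the *relative distance to infeasibility*

$$\theta=\inf\{\|z\|\mid z\in V,\ T(z)=\emptyset\}.\tag{2.2}$$

It is positive, because $\hat x+N^\#z_N\in T(z)$ for small $z\in V$. It may be infinite. If $N$ is vacuous and right-hand sides carry the $\ell_\infty$-norm, then $\theta=\sup_x\min_i(a-Ax)_i$.

Hoffman's theorem supplies a constant $H$ with

$$\operatorname{dist}(x,T(\tilde z))\le H\|z-\tilde z\|\quad\text{if }x\in T(z),\ T(\tilde z)\ne\emptyset.\tag{2.3}$$

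The graph of $T$ is closed and convex. Hence, for $s\in S$, the function $\delta_s(z)=\operatorname{dist}(s,T(z))$ is convex and $H$-Lipschitz on $\{z\in V\mid\|z\|<\theta\}$, and $\delta_s(0)=0$. The next lemma is Daniel's iteration, with its constants tracked.

**LEMMA 2.4.** *Let $s\in S$ and $z\in V$, and let $F$ be a matrix with range in $V$. Suppose that $\zeta=H\|F\|<1$ and $\|z\|<(1-\zeta)\theta$. Then $X=\{x\mid x\in T(z-F(x-s))\}$ is nonempty, and*

$$\frac{\delta_s(z)}{1+\zeta}\le\operatorname{dist}(s,X)\le\frac{\delta_s(z)}{1-\zeta}.$$

*Proof.* If $x\in X$, then (2.3) gives $\delta_s(z)\le(1+\zeta)\|x-s\|$.

For the other inequality, let $x_0=s$ and $z_k=z-F(x_k-s)$, and let $x_{k+1}$ be a point of $T(z_k)$ nearest to $x_k$. We claim that $\|x_{k+1}-x_k\|\le\zeta^k\delta_s(z)$. This is clear for $k=0$. If it holds for all indices below $k$, then

$$\|x_k-s\|\le\frac{\delta_s(z)}{1-\zeta}\le\frac{H\|z\|}{1-\zeta},\qquad \|z_k\|\le\frac{\|z\|}{1-\zeta}<\theta.$$

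So $x_{k+1}$ exists, and (2.3) gives the claim for $k$. The sequence therefore converges, and its limit lies in $X$ and obeys the stated bound. ∎

For a square matrix $U$ and a vector $h$ with as many rows as $N$, define

$$\begin{aligned}P(U,h)&=\{w\in R\mid h-(I+U)w\in K\},\qquad P(h)=P(0,h),\\ Y(h)&=\{y\in K^*\mid N^Ty=0,\ y^Th=0\}.\end{aligned}\tag{2.5}$$

**PROPOSITION 2.6.** (a) *There is $\kappa>0$ such that $|w|\le\kappa|h|$ whenever $|U|$ is small and $w\in P(U,h)$.*

(b) *Every $q\in K^*$ can be written as $q=y+p$ with $y,p\in K^*$, $\Pi y=0$, and $|p|\le c|\Pi q|$.*

*Proof.* By (2.1) and compactness, $|w|\le c\operatorname{dist}(-w,K)$ on $R$. For $w\in P(U,h)$ this gives $|w|\le c(|h|+|U||w|)$, and (a) follows. For (b), apply Hoffman's theorem at the point $q$ to the system $\Pi y=0$, $0\le y_B\le q_B$, which has the solution $y=0$. ∎

## 3. Admissible perturbations and their linearization

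We first record, for completeness, why the rank condition must be retained.

**PROPOSITION 3.1.** *There is $\sigma>0$ with the following property. Let $N'-N$ be small, with $\operatorname{rank}N'\ne\operatorname{rank}N$, and take $A'=A$, $a'=a$, $f'=N'\hat x$. Then $\hat x\in S'$, but some $s\in S$ with $|s-\hat x|=\sigma$ has Euclidean distance at least $\sigma$ from $S'$.*

*Proof.* We have $\hat x\in S'\subset\hat x+C$, where $C=\{x\mid -N'x\in K\}$. For $x\in C$ we have $Nx\in P((N-N')x)$, so $|Nx|\le\kappa|N'-N||x|$. Hence $C\cap L^\perp=\{0\}$.

Suppose that $C$ projects orthogonally onto all of $L$. Given $x\in C$, choose $x'\in C$ with the opposite projection. Then $x+x'\in C\cap L^\perp$, so $-x\in C$. Thus $C=\ker N'$, and this space has dimension at least $\dim L$. That is impossible, since a small perturbation can change the rank only by raising it.

The projection is therefore a proper convex cone in $L$, and some $\ell\in L$ with $|\ell|=1$ satisfies $\ell^Tx\le0$ on $C$. Take $s=\hat x+\sigma\ell$, with $\sigma$ so small that all such points lie in $S$. ∎

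Two examples in the $\ell_\infty$-norm show what a sharp result has to account for. The strip $0\le x_2\le1$ has $\theta=\frac12$. Its perturbation $\varepsilon x_1\le x_2\le1-\varepsilon x_1$ ends at $x_1=\theta/\varepsilon$, so more distant points are lost.

Next let $0<\alpha\le1$, and describe $S=\{0\}$ by $x_2\le0$, $-x_2\le0$, $-x_1\le0$, $\alpha x_1\le0$. Every small perturbation preserves the rank. The usual linearization at $s=0$ discards $E$ and leaves the box

$$-e_3\le x_1\le e_4/\alpha,\qquad -e_2\le x_2\le e_1.$$

If nonempty, this box contains $(-e_3,-e_2)$, so the predicted error is at most $\varepsilon$. Now take $0<\mu\le\varepsilon\le\alpha$ and consider the perturbation of size $\varepsilon$ given by

$$x_2-\mu x_1\le-\mu\varepsilon/\alpha,\qquad -x_2\le0,\qquad -x_1\le0,\qquad \alpha x_1\le\varepsilon.\tag{3.2}$$

Its only solution is $(\varepsilon/\alpha,0)$. The usual linearization can thus be wrong by an arbitrarily large factor. Note also that the origin solves (3.2) when $\mu=0$. Hence the Lipschitz estimate between two admissible perturbations, which Daniel expected to hold, is false without further hypotheses.

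In (3.2) the first two rows nearly cancel, and their sum is the new constraint $x_1\ge\varepsilon/\alpha$. We shall prove that one constraint of this kind accounts for the worst case, however many dependencies there are among the rows.

Call $(E,e)$ *tangent* if $E_NL\subset R$. This linear condition describes the tangent space at $N$ to the matrices of the same rank. Given $s\in S$ and a tangent perturbation, put $\rho=e-Es$. A *model set* is any nonempty set

$$Z=\{x\mid Ax\le a+\rho_A,\ \ f+\rho_N-Nx\in K,\ \ y^TE_N(x-s)\le\tau\}\tag{3.3}$$

with $y\in Y(\rho_N)$ and $\tau\in\mathbb R$. It is defined by the unperturbed matrix, the right-hand side $m+\rho$, and one extra inequality. Let

$$\Phi(s,\varepsilon)=\sup\{\operatorname{dist}(s,Z)\mid Z\text{ a model set of a tangent perturbation of size}\le\varepsilon\}.$$

To compare $\Delta$ with $\Phi$, we describe both kinds of perturbation by the same *coordinates* $(F,U,u,h)$. Here $F$ is a matrix with range in $V$, the vector $u$ has the length of $a$, and $U,h$ are as in (2.5). They define the two perturbations

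$$E_A=F_A,\qquad E_N=F_N+UN+UF_N,\qquad e=E\hat x+(u,h),\tag{3.4}$$

$$E_A=F_A,\qquad E_N=F_N+UN,\qquad e=E\hat x+(u,h).\tag{3.5}$$

In (3.4) we have $N'=(I+U)(N+F_N)$. For small coordinates $N+F_N$ has range $R$, so (3.4) preserves the rank. The perturbation (3.5) is always tangent. We say that the coordinates are *bounded by* $\eta$ if $|F|,|U|,|u|,|h|\le\eta$.

**PROPOSITION 3.6.** *There is $c_0$ such that, for small $\varepsilon$, every admissible perturbation of size at most $\varepsilon$ has the form (3.4), and every tangent one has the form (3.5), with coordinates bounded by $c_0\varepsilon$ and with*

$$\|Fx\|\le\varepsilon(1+c_0\varepsilon)\|x\|\quad\text{for }x\in L.\tag{3.7}$$

*Proof.* Take $F_A=E_A$, $U=E_NN^\#$, and $(u,h)=e-E\hat x$. In the tangent case take $F_N=E_N(I-N^\#N)$. Its range lies in $R$, and $F=E$ on $L$.

In the admissible case, the identity $(I+U)N=N'N^\#N$ shows that $(I+U)R$ lies in the range of $N'$. These two spaces have the same dimension, so they coincide. Hence $F_N=(I+U)^{-1}N'-N$ has range in $R$, and $|F_N|\le c\varepsilon$. On $L$ we have $E_N-F_N=UF_N$, which gives (3.7). ∎

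A *cut of $P(h)$ along $U$* is a nonempty set $\{w\in P(h)\mid y^TUw\le\tau\}$ with $y\in Y(h)$. The following lemma is the central step. Its difficulty is that the multipliers for $P(U,h)$ have no uniform bound. We absorb the error caused by large multipliers into a second-order change of $U$.

**LEMMA 3.8.** *Fix a constant $H_1$, on which $c$ and the meaning of "small" may depend. Let $\eta>0$ be small, let $|U|,|h|\le\eta$, and let $\psi$ be convex and $H_1$-Lipschitz on $\Omega=\{w\in R\mid|w|<3\kappa\eta\}$.*

(a) *If $P(U,h)\neq\emptyset$, there are $\tilde U,\tilde h$ within $c\eta^2$ of $U,h$, and a cut $Q$ of $P(\tilde h)$ along $\tilde U$, such that*

$$\min_Q\psi\ge\min_{P(U,h)}\psi-c\eta^2.$$

(b) *If $Q$ is a cut of $P(h)$ along $U$, there are $\tilde U,\tilde h$ within $c\eta^2$ of $U,h$ such that $P(\tilde U,\tilde h)\ne\emptyset$ and*

$$\min_{P(\tilde U,\tilde h)}\psi\ge\min_Q\psi-c\eta^2.$$

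*Proof.* By Proposition 2.6(a), all the polyhedra involved lie in the ball $|w|\le2\kappa\eta$.

(a) Let $w^*$ minimize $\psi$ on $P(U,h)$, and put $k=h-(I+U)w^*\in K$. The Kuhn–Tucker conditions give a subgradient $\gamma\in R$ of $\psi$ at $w^*$, with $|\gamma|\le H_1$, and $q\in K^*$ such that

$$q^Tk=0,\qquad\Pi(\gamma+q+U^Tq)=0.$$

Write $q=y+p$ as in Proposition 2.6(b). The numbers $y^Tk$ and $p^Tk$ are nonnegative with sum zero, so both vanish. Also $|p|\le c(1+\eta|y|+\eta|p|)$, and therefore $|p|\le c(1+\eta|y|)$. We can thus split

$$U^Tp=r_1+r_2,\qquad|r_1|\le c\eta,\qquad|r_2|\le c\eta^2|y|.$$

Set $\tilde h=h-Uw^*$ and $\tilde U=U+yr_2^T/|y|^2$, with $\tilde U=U$ if $y=0$. These are within $c\eta^2$ of $h$ and $U$. Since $\tilde h-w^*=k$, we have $w^*\in P(\tilde h)$ and $y\in Y(\tilde h)$. Since $\tilde U^Ty=U^Ty+r_2$, we also have

$$\Pi(\gamma+p+\tilde U^Ty+r_1)=0.$$

Let $Q=\{w\in P(\tilde h)\mid y^T\tilde Uw\le y^T\tilde Uw^*\}$. For $w\in Q$ we have $p^T(w-w^*)=-p^T(\tilde h-w)\le0$. Consequently

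$$\psi(w)-\psi(w^*)\ge\gamma^T(w-w^*)\ge-r_1^T(w-w^*)\ge-c\eta^2.$$

(b) Let $w^*$ minimize $\psi$ on $Q$, and put $k=h-w^*\in K$. The Kuhn–Tucker conditions give a subgradient $\gamma$ as before, a vector $q_0\in K^*$, and a nonnegative multiple $y\in Y(h)$ of the vector defining $Q$, such that

$$q_0^Tk=0,\qquad \Pi(\gamma+q_0+U^Ty)=0.$$

Proposition 2.6(b), applied to $q_0$, yields $p\in K^*$ with $\Pi p=\Pi q_0$, $p^Tk=0$, and $|p|\le c(1+\eta|y|)$.

Put $q=y+p\in K^*$. Since $y^Tk=y^Th-y^Tw^*=0$, we have $q^Tk=0$. From $|y|\le|q|+|p|$ we get $|p|\le c(1+\eta|q|)$. This time split

$$U^Tp=r_1+r_2,\qquad|r_1|\le c\eta,\qquad|r_2|\le c\eta^2|q|.$$

Set $\tilde U=U-qr_2^T/|q|^2$, with $\tilde U=U$ if $q=0$, and set $\tilde h=h+\tilde Uw^*$. These are within $c\eta^2$ of $U$ and $h$. We have $\tilde U^Tq=U^Ty+r_1$, so

$$\Pi(\gamma+q+\tilde U^Tq-r_1)=0.$$

Moreover $\tilde h-(I+\tilde U)w^*=k$. Hence $w^*\in P(\tilde U,\tilde h)$, and every $w$ in that set satisfies $q^T(I+\tilde U)(w-w^*)\le0$. For such $w$,

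$$\psi(w)-\psi(w^*)\ge\gamma^T(w-w^*)\ge r_1^T(w-w^*)\ge-c\eta^2.\qquad∎$$

## 4. The main results

Throughout this section $s\in S$, $t=\varepsilon(1+\|s\|)$, and $\eta=c_0\varepsilon$. We fix $H_1$ so that $H\|(0,w)\|\le H_1|w|$ for all $w$. We first reduce both kinds of distance to the minimization of the same function, in the range

$$\varepsilon(\|s\|+c_1)\le\theta.\tag{4.1}$$

**LEMMA 4.2.** *There is $c_1\ge1$ for which the following holds. Let $\varepsilon$ be small and satisfy (4.1). Let $(F,U,u,h)$ be bounded by $2\eta$ and satisfy (3.7). For $w\in R$ put*

$$z(w)=(u,w)-F(s-\hat x),\qquad\psi(w)=\delta_s(z(w)).$$

(a) *On $\Omega$ we have $\|z(w)\|<\theta$, $\|z(w)\|\le ct$, and $\psi\le ct$, and $\psi$ is convex and $H_1$-Lipschitz.*

(b) *The model sets of (3.5) are exactly the sets $\bigcup_{w\in Q}T(z(w))$, where $Q$ is a cut of $P(h)$ along $U$. The distance from $s$ to such a set is $\min_Q\psi$.*

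(c) *The perturbation (3.4) is admissible if and only if $P(U,h)\ne\emptyset$, and then*

$$\Big|\operatorname{dist}(s,S')-\min_{P(U,h)}\psi\Big|\le c\varepsilon t.$$

*Proof.* (a) By (3.7), for $w\in\Omega$,

$$\|z(w)\|\le\varepsilon(1+c_0\varepsilon)\|s\|+c\varepsilon\le ct,$$

with constants independent of $c_1$. If $\theta<\infty$, then (4.1) bounds the middle expression by $\theta-(c_1-c_0\theta-c)\varepsilon$. Since $H\|F\|\le c\varepsilon$, a sufficiently large $c_1$ ensures that

$$\|z(w)\|<(1-H\|F\|)\theta.$$

This also holds if $\theta=\infty$. The other assertions follow from the properties of $\delta_s$.

(b) For (3.5) we have $\rho=(u,h)-F(s-\hat x)$. Thus $\rho_N-h\in R$ and $Y(\rho_N)=Y(h)$. Given $x$, put $w=N(x-\hat x)+F_N(s-\hat x)$. This is the only $w$ for which $Nx=f+z(w)_N$. The first two conditions in (3.3) then say that $x\in T(z(w))$ and $w\in P(h)$. Since $y^TF_N=0$,

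$$y^TE_N(x-s)=y^TUw-y^TUF_N(s-\hat x).$$

The last term is independent of $x$ and can be absorbed into $\tau$. Finally, each $T(z(w))$ with $w\in P(h)$ is nonempty by (a).

(c) For (3.4), put $w=(N+F_N)(x-\hat x)$, which ranges over $R$ as $x$ varies. Then $f'-N'x=h-(I+U)w$, which proves the first assertion. Also $A'x\le a'$ reads $Ax\le a+u-F_A(x-\hat x)$. Hence

$$S'=\bigcup_{w\in P(U,h)}\{x\mid x\in T(z(w)-F(x-s))\}.$$

By the proof of (a), Lemma 2.4 applies to each set in this union. Its distance from $s$ differs from $\psi(w)$ by at most $c\varepsilon\psi(w)\le c\varepsilon t$. ∎

**THEOREM 4.3.** *Let $S$ be nonempty and let $\theta$ be given by (2.2). There are positive constants $\varepsilon_1,c_1,c$ such that the following hold for all $s\in S$ and $0<\varepsilon\le\varepsilon_1$, with $t=\varepsilon(1+\|s\|)$.*

(a) *If $\|s\|\le\theta/\varepsilon-c_1$, then $\Phi(s,\varepsilon)\le ct$ and*

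$$|\Delta(s,\varepsilon)-\Phi(s,\varepsilon)|\le c\,\varepsilon^2(1+\|s\|).$$

(b) *With no restriction on $s$,*

$$\Big(\|s\|-\frac\theta\varepsilon\Big)^+\le\Delta(s,\varepsilon)\le\Big(\|s\|-\frac\theta\varepsilon\Big)^++c\min\{t,\theta\}.$$

*If $\theta=\infty$, then* (a) *applies to every $s$, and the positive parts in* (b) *are zero.*

*Proof.* (a) The bound on $\Phi$ follows from Proposition 3.6 and Lemma 4.2(a),(b). We make two observations.

First, let $(F,U,u,h)$ be bounded by $\eta$, and let $\tilde U,\tilde h$ come from either part of Lemma 3.8. Then $(F,\tilde U,u,\tilde h)$ is bounded by $2\eta$ and has the same function $\psi$. The four perturbations obtained from these two sets of coordinates by (3.4) and (3.5) differ from one another by at most $c_2\varepsilon^2$, for a fixed constant $c_2$.

Second, multiply coordinates satisfying the hypotheses of Lemma 4.2 by $\mu\in(0,1]$. The hypotheses persist, and (3.5) is multiplied by $\mu$. If $Q$ is a cut of $P(h)$ along $U$, then $\mu Q$ is a cut of $P(\mu h)$ along $\mu U$, with model set $\bigcup_{w\in Q}T(\mu z(w))$. By (2.3), this scaling changes the distance from $s$ to the model set by at most $c(1-\mu)t$.

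Now take an admissible perturbation of size at most $\varepsilon$, with coordinates from Proposition 3.6. Lemmas 4.2(c) and 3.8(a) give $\tilde U$, $\tilde h$ and a cut $Q$ with

$$\operatorname{dist}(s,S')\le\min_Q\psi+c\varepsilon t.$$

By Lemma 4.2(b), $\min_Q\psi$ is the distance from $s$ to a model set of a tangent perturbation of size at most $\varepsilon+c_2\varepsilon^2$. Scaling by $\mu=(1+c_2\varepsilon)^{-1}$ shows that $\min_Q\psi\le\Phi(s,\varepsilon)+c\varepsilon t$. Hence $\Delta\le\Phi+c\varepsilon t$.

Conversely, let $Z$ be a model set of a tangent perturbation of size at most $\varepsilon$. Take coordinates from Proposition 3.6 and scale them by $\mu=1-c_2\varepsilon$. We obtain coordinates $(F,U,u,h)$ for which (3.5) has size at most $\varepsilon-c_2\varepsilon^2$, and a cut $Q$ with

$$\min_Q\psi\ge\operatorname{dist}(s,Z)-c\varepsilon t.$$

Apply Lemma 3.8(b), and form (3.4) from $(F,\tilde U,u,\tilde h)$. This perturbation has size at most $\varepsilon$. By Lemma 4.2(c) it is admissible, and $\operatorname{dist}(s,S')\ge\operatorname{dist}(s,Z)-c\varepsilon t$. Hence $\Delta\ge\Phi-c\varepsilon t$.

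(b) Under (4.1) we have $t\le\theta$, and the upper bound follows from (a). Suppose that (4.1) fails, so that $\theta<\infty$ and $r=\theta/\varepsilon-c_1<\|s\|$. For small $\varepsilon$ we have $r>\|\hat x\|$ and $t\ge\theta/2$. Let $s_1$ be the point of the segment $[\hat x,s]$ at distance $r-\|\hat x\|$ from $\hat x$. Then $s_1\in S$ and $\|s_1\|\le r$, so (a) gives $\Delta(s_1,\varepsilon)\le c\theta$. Therefore

$$\Delta(s,\varepsilon)\le\|s-s_1\|+c\theta\le\|s\|-\theta/\varepsilon+c_1+2\|\hat x\|+c\theta.$$

Since $\min\{t,\theta\}\ge\theta/2$, the upper bound follows.

For the lower bound we may assume $\theta<\infty$. We use a rank-one perturbation, a standard device in the study of the distance to ill-posedness; see [Lewis (2003)]. Choose $z\in V$ with $T(z)=\emptyset$, and $\xi$ of dual norm one with $\xi^Ts=\|s\|$. Let

$$E=-\varepsilon z\xi^T/\|z\|,\qquad e=0.$$

This perturbation has size $\varepsilon$. Since $E_N$ is small and has range in $R$, the range of $N'$ is $R$. Thus $N'x=f$ is solvable, and the perturbation is admissible.

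If $x\in S'$, then $x\in T(\mu z)$ with $\mu=\varepsilon\xi^Tx/\|z\|$. The graph of $T$ is convex, $T(0)\ne\emptyset$, and $T(z)=\emptyset$, so $\mu<1$. Consequently

$$\|s-x\|\ge\xi^T(s-x)>\|s\|-\|z\|/\varepsilon.$$

Now let $\|z\|$ approach $\theta$. ∎

The order of the remainder in (a) cannot be improved. Take the equation $x_2=0$ in the plane with the $\ell_\infty$-norm, and let $s=(\sigma,0)$ with $\sigma\ge1$ and $\varepsilon\le\frac13$. Then $\Phi=t$, whereas

$$\Delta=\max_{0\le\beta\le\varepsilon}\frac{\varepsilon+\beta\sigma}{1-\varepsilon+2\beta}=\frac t{1+\varepsilon}.$$

**COROLLARY 4.4.** *For perturbations of size at most $\varepsilon_1$, Daniel's estimate holds with $\varepsilon_0=\theta$ and some $c$. If $S$ is unbounded, it fails for every $\varepsilon_0>\theta$, whatever the choice of $c$ and $\varepsilon_1$.*

*Proof.* The first assertion follows from Theorem 4.3(b). For the second, let $\theta<\varepsilon_0<\infty$, take $\varepsilon=\varepsilon_0/(1+\|s\|)$, and let $\|s\|\to\infty$ in $S$. The lower bound in Theorem 4.3(b) tends to infinity, while $ct=c\varepsilon_0$ stays fixed. ∎

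We turn to the constant $c$. Let $J(s)$ be the set of rows of $A$ that are active at $s$. Drop the other rows from (3.3) and move $s$ to the origin. This gives the sets

$$Z^0=\{x\mid A_{J(s)}x\le\rho_{J(s)},\ \ \rho_N-Nx\in K,\ \ y^TE_Nx\le\tau\},\tag{4.5}$$

where again $\rho=e-Es$ and $y\in Y(\rho_N)$. Let $\lambda(s)$ be the supremum of $\operatorname{dist}(0,Z^0)$ over the nonempty sets (4.5) that arise from tangent perturbations of size at most one. By homogeneity, the supremum for size at most $\varepsilon$ is $\varepsilon\lambda(s)$. Put

$$c_*=\sup_{s\in S}\frac{\lambda(s)}{1+\|s\|}.$$

**THEOREM 4.6.** *The number $c_*$ is finite. For each fixed $s\in S$ we have $\Delta(s,\varepsilon)=\lambda(s)\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$. Moreover, there are $c,t_0>0$ such that*

$$\Delta(s,\varepsilon)\le c_*t+ct^2\quad\text{whenever }s\in S\text{ and }t=\varepsilon(1+\|s\|)\le t_0.$$

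*Thus Daniel's theorem holds, for a suitable $\varepsilon_0$, with every constant greater than $c_*$ and with no constant less than $c_*$.*

*Proof.* For small $t$, condition (4.1) holds. By Lemma 4.2 and its proof, the set (3.3) is then nonempty exactly when its last two conditions are consistent, and in that case $\operatorname{dist}(s,Z)\le c_3t$ for a fixed $c_3$. The same criterion for nonemptiness applies to (4.5). Indeed, $N$ and $y^TE_N$ vanish on $L$, and adding to $x$ a large multiple of $\hat x-s\in L$ enforces the rows in $J(s)$.

For fixed $s$ and all sufficiently small $\varepsilon$, the sets $Z-s$ and $Z^0$ agree in a fixed ball about the origin. Hence $\Phi(s,\varepsilon)=\varepsilon\lambda(s)$ for such $\varepsilon$. This gives $c_*\le c_3$ and, by Theorem 4.3(a), the expansion at $s$.

For the uniform bound, let $Z$ be a model set of a tangent perturbation of size at most $\varepsilon$. Since $\|\rho\|\le t$, there is a constant $c_4$ such that $(Ax-\rho_A)_i\le c_4t$ for all $i$ whenever $\|x\|\le c_3t$. Let

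$$J=\{i\mid(a-As)_i\le c_4t\},\qquad S_J=\{x\in S\mid A_Jx=a_J\}.$$

If $S_J$ is empty, the linear program $\min_{x\in S}\sum_{i\in J}(a-Ax)_i$ has a positive value. There are only finitely many index sets, so this cannot happen when $t_0$ is small. Hoffman's theorem now gives $\tilde s\in S_J$ with $\|\tilde s-s\|\le ct$.

The tangent perturbation $(E,\ e+E(\tilde s-s))$ has size at most $\varepsilon(1+ct)$, and it produces at $\tilde s$ the same vector $\rho$. Form its set (4.5) at $\tilde s$, with the $y$ and $\tau$ of $Z$. This set is nonempty, and a point $x$ of least norm in it satisfies

$$\|x\|\le\varepsilon(1+ct)\lambda(\tilde s)\le c_*t(1+ct)^2.$$

If $\|x\|>c_3t$, then $\operatorname{dist}(s,Z)\le\|x\|$ at once. Otherwise $s+x\in Z$: the rows in $J$ hold because $J\subset J(\tilde s)$, and the other rows of $A$ hold by the choice of $c_4$. So again $\operatorname{dist}(s,Z)\le\|x\|$.

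We conclude that $\Phi(s,\varepsilon)\le c_*t+ct^2$. Theorem 4.3(a) and the inequality $\varepsilon\le t$ give the same bound for $\Delta$. ∎

In several cases $E$ can be eliminated from the formula for $\lambda(s)$. For a right-hand side $z$ and $w\in R$, let

$$\chi(z,w)=\min\{\|x\|\mid A_{J(s)}x\le z_{J(s)},\ Nx=w\}.$$

This is finite, and convex in $w$. When $P(z_N)\ne\emptyset$, put

$$\varphi_s(z)=\begin{cases}\min_{w\in P(z_N)}\chi(z,w)&\text{if }Y(z_N)=\{0\},\\ \max_{w\in P(z_N)}\chi(z,w)&\text{otherwise.}\end{cases}$$

Let $\omega(s)$ be the supremum of $\varphi_s(z)$ over such $z$ with $\|z\|\le1$.

**COROLLARY 4.7.** *We have $\lambda(s)\le(1+\|s\|)\omega(s)$. Equality holds if the rows of $N$ are independent, or if $s$ has least norm among the solutions of $Nx=f$. In particular, $c_*=\omega(s)$ if $S=\{s\}$, and $c_*=\omega(0)$ if $g=0$ and $d=0$.*

*Proof.* Put $\nu=1+\|s\|$. Since $y^TE_Nx$ depends only on $Nx$, the distance $\operatorname{dist}(0,Z^0)$ is the minimum of $\chi(\rho,\cdot)$ over a nonempty subset of $P(\rho_N)$. That subset is all of $P(\rho_N)$ if $y=0$. As $\|\rho\|\le\nu$ and $\varphi_s$ is positively homogeneous, the inequality follows.

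For the converse, let $\|z\|\le\nu$ and $P(z_N)\ne\emptyset$. Choose $\xi$ of dual norm at most one with $\xi^Ts=\|s\|$. In the least-norm case, the Hahn–Banach theorem lets us take $\xi$ to vanish on $L$. In either case $E=-z\xi^T/\nu$, $e=z/\nu$ is tangent, has size at most one, and gives $\rho=z$. Taking $y=0$ and $\tau=0$ shows that $\lambda(s)\ge\min_{P(z_N)}\chi(z,\cdot)$.

Suppose next that $0\ne y\in Y(z_N)$, so that $y^TE_N=0$. Take any $w^*\in P(z_N)$ and a subgradient $\gamma$ of $\chi(z,\cdot)$ at $w^*$. For $\mu>0$, subtract $\mu y\gamma^TN$ from $E_N$ and $\mu y\gamma^Tf$ from $e_N$. The perturbation stays tangent, $\rho$ is unchanged, and the size is at most $1+O(\mu)$. For a suitable $\tau$, the extra inequality in (4.5) reads $\gamma^TNx\ge\gamma^Tw^*$, and then $\operatorname{dist}(0,Z^0)=\chi(z,w^*)$. Letting $\mu\to0$ gives $\lambda(s)\ge\chi(z,w^*)$. Thus $\lambda(s)\ge\varphi_s(z)$ in both cases.

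Finally, if $g=0$ and $d=0$, every row is active at the origin, so $\omega(s)\le\omega(0)$ on $S$. ∎

For a regular system only the minimum occurs in $\varphi_s$, and we recover a formula of the type known from [Cánovas, et al. (2005), (2020)]. Dependent or implicit equalities turn that minimum into a maximum at the right-hand sides with $Y(z_N)\ne\{0\}$. For the system perturbed in (3.2), Corollary 4.7 gives $c_*=1/\alpha$, so (3.2) is a worst perturbation to first order.
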